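# The Exact Risk of $L_1$-regularized Quantile Regression under Arbitrary Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the random errors depend on the regressors in an arbitrary way, the estimation error of $L_1$-regularized quantile regression ($l_1$-QR) is known up to constants. Exact formulas for the case where the number of fitted coefficients is comparable to the sample size have required errors that are independent of the regressors, or that depend on them through a few linear indices. This paper removes that requirement for Gaussian regressors. We show that $l_1$-QR behaves like the minimizer of a smoothed population criterion with a Gaussian linear perturbation. The result holds from the ultra-high dimensional sparse regime to the proportional regime. It needs no continuity of the conditional error density and no model for its dependence on the regressors. The proof rests on a dimension-free coupling that reduces arbitrary heteroscedasticity to dependence on boundedly many indices. As consequences, the limiting risk of median regression with many regressors and conditionally symmetric errors depends only on the marginal error law, and $l_1$-QR is asymptotically minimax, including the constant, under hard and soft sparsity with uncorrelated regressors.

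KEY WORDS: Exact asymptotics, Gaussian min-max theorem, heteroscedasticity, minimax constant, regularized quantile regression, soft sparsity.

## 1 Introduction

Quantile regression (Koenker and Bassett (1978)) restricts one conditional quantile of the response. The spread, skewness and tails of the error may all change with the regressors, and the analyst does not have to say how. This freedom is a main reason for applying the method to heterogeneous data.

The theory of convergence rates respects this freedom. Belloni and Chernozhukov (2011) obtained the rate $\sqrt{s\log p/n}$ for $l_1$-QR with $s$ active regressors. Wang (2019) showed that a local lower bound on the conditional error density suffices, extended the bounds to coefficients in an $L_1$ ball, and asked in what sense they are optimal. See also Wang and He (2024). Such bounds leave constants unspecified, and they say little once the effective number of coefficients is a fixed fraction of $n$.

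A second line of work computes the error exactly in that proportional regime. For errors independent of the regressors, see El Karoui et al. (2013), Donoho and Montanari (2016), El Karoui (2018), Thrampoulidis et al. (2018), Miolane and Montanari (2021) and Han and Shen (2023). Bai et al. (2021) treated quantile regression in this way. The theory extends to responses that depend on a fixed number of linear indices (Thrampoulidis et al. (2015), Montanari and Saeed (2022), Asgari et al. (2025)). There are also results for smooth, ridge-penalized classifiers under mixture models (Seddik et al. (2021), Mai and Liao (2024)).

The standard tool for nonsmooth criteria is Gaussian comparison. It requires all but a few directions of the design to be independent of the errors. The quantile regression model supplies no such directions: the error scale may depend on a sum of $p$ nonlinear effects, or on a quadratic form of full rank. Three questions therefore arise.

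- What is the estimation error of $l_1$-QR, and not just its order, when heteroscedasticity is unrestricted?
- Which features of the joint law of the regressors and the error determine it?
- Can another estimator improve on $l_1$-QR in this model, even by a constant factor?

The *first main contribution* is an exact description of $l_1$-QR for Gaussian regressors and unstructured heteroscedasticity (Theorem 3.1). Its main ingredient is a reduction theorem of independent interest (Theorem 2.1). After a perturbation of the regressors that is small in every direction, the error depends on them through boundedly many indices, whatever the dimension.

The *second main contribution* answers the second question for the unpenalized estimator with $p/n\to\kappa\in(0,1)$. For median regression, symmetric heteroscedasticity has no effect on the limiting risk beyond its effect on the marginal error law. Asymmetric heteroscedasticity can produce a slope bias that does not vanish, although the quantile model is correct.

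The *third main contribution* answers the third question for uncorrelated Gaussian regressors. We find the exact asymptotic minimax error over $L_q$ balls, $0\le q\le1$, and show that $l_1$-QR attains it.

Section 2 gives the assumptions and the reduction theorem. Section 3 presents the main result, and Sections 4 and 5 develop its consequences. Section 6 concludes. Proofs are in the appendix.

## 2 Heteroscedasticity in high dimension

### 2.1 Background and Assumptions

Fix $0<\tau<1$. We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$Y=\beta_0^*+X'\beta^*+\epsilon,\qquad P(\epsilon\le0\mid X)=\tau. \tag{1}$$
Let $\rho(v)=v\{\tau-\mathrm I(v<0)\}$. For $\lambda\ge0$, the $l_1$-QR estimator $(\widehat\beta_0,\widehat\beta)$ is any minimizer of
$$n^{-1}\sum_{i=1}^n\rho(Y_i-\beta_0-X_i'\beta)+\lambda\|\beta\|_1 .$$
Limits are taken as $n\to\infty$. The dimension, the coefficients, $\lambda$ and the law of $(X,\epsilon)$ may depend on $n$. The positive constants $m_0,b_0,M_0$ below do not.

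**Assumption 1.** Given $X$, the error has a density $f(\cdot\mid X)$, and $f(e\mid X)\ge m_0$ for $|e|\le b_0$.

**Assumption 2.** $f(e\mid X)\le M_0$ for all $e$, and $\mathrm E\log(1+|\epsilon|)\le M_0$.

**Assumption 3.** $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite.

**Remark 1.** Assumption 1 is the error condition of Wang (2019). Assumption 2 adds an upper bound on the density and a logarithmic moment, so Cauchy errors are allowed. Subject to these conditions and (1), $f$ is any measurable conditional density. Assumption 3 is stronger than the sub-Gaussian condition used for rates. Exact formulas need some such restriction: even for least squares, the limiting risk is not the same for all isotropic designs (Han and Shen (2023)).

We work in standardized coordinates. Put $x=\Sigma^{-1/2}X$ and
$$\theta=(\alpha,\gamma)=\big(\beta_0-\beta_0^*,\ \Sigma^{1/2}(\beta-\beta^*)\big),\qquad y_\theta=\alpha+x'\gamma,\qquad \Omega(\gamma)=\lambda\|\beta^*+\Sigma^{-1/2}\gamma\|_1 .$$
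Write $\widehat\theta=(\widehat\alpha,\widehat\gamma)$ for the estimator and $\|\cdot\|$ for the Euclidean norm. Then $\|\widehat\theta\|^2$ is the mean squared error of the fitted conditional quantile at a new $X$. Let $\nu_0=\sqrt{\tau(1-\tau)}$ and $\tau_0=\min(\tau,1-\tau)$.

### 2.2 Reduction to Boundedly Many Indices

The next theorem does not use (1).

**Theorem 2.1.** *Let $x\sim N(0,I_p)$ and let $\epsilon$ be a real random variable. Suppose that, for almost every $e$, the law of $x$ given $\epsilon=e$ has a bounded density with respect to $N(0,I_p)$. Let $k(e)$ be its Kullback–Leibler divergence from $N(0,I_p)$. Let $W\ge1$ be a weight function with $I_W=\mathrm E\{W(\epsilon)k(\epsilon)\}<\infty$.*

*For every $\eta\in(0,1)$ there are a subspace $\mathcal V$ of dimension at most $2I_W/\eta^4$ and, on an enlarged probability space, a vector $\tilde x\sim N(0,I_p)$ with the following properties. Here $\Pi$ is the orthogonal projection onto $\mathcal V$, $\Pi^\perp=I_p-\Pi$ and $\Delta=x-\tilde x$.*

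*(i) $\Pi^\perp\tilde x$ is independent of $(\epsilon,\Pi\tilde x)$.*

*(ii) The law of $\epsilon$ given $\tilde x$ is a mixture of the laws of $\epsilon$ given $x$.*

*(iii) $\mathrm E\{W(\epsilon)(v'\Delta)^2\}\le(2+4I_W)\eta^2$ for every unit vector $v$, and $\mathrm E\|\Delta\|^2\le8I_W/\eta^2$.*

For $W=1$, $I_W$ is the mutual information between $x$ and $\epsilon$. It is bounded in our model because $\epsilon$ is one-dimensional. Indeed, if $\bar f$ is the marginal density of $\epsilon$, then $k(e)\le\log\{M_0/\bar f(e)\}$. Bound the entropy of $\bar f$ by its cross-entropy with the density $\frac12(1+|e|)^{-2}$, and use $\bar f\log(M_0/\bar f)\le M_0$. This gives
$$I_W\le\log(2M_0)+2M_0+M_0\int\{W(e)-1\}\,de. \tag{2}$$

**Remark 2.** The theorem does not say that $\epsilon$ nearly depends on a few indices of the original $x$. That is false when, for example, the error scale is a function of $(\|x\|^2-p)/\sqrt p$. The perturbation $\Delta$ need not be short. It only has to be spread over many directions, because one coefficient vector cannot align with most of $\Delta_1,\dots,\Delta_n$. By symmetrization and contraction,
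$$\mathrm E\sup_{\|\gamma\|\le1}n^{-1}\sum_i|\Delta_i'\gamma|\le\eta\sqrt{2+4I_W}+4\sqrt{8I_W/(n\eta^2)}$$
for every $p$. The reduction therefore applies to any Lipschitz loss, convex or not.

**Remark 3.** The proof combines the transportation inequality of Talagrand (1996) with the drift of Föllmer (1985); see Lehec (2013). The subspace is a leading eigenspace of a Fisher information matrix, as in Zahm et al. (2022). Their approximation bound involves the sum of the discarded eigenvalues. Ours needs only the largest of them to be small, and this can be arranged with a subspace of bounded dimension.

## 3 Exact estimation error of $L_1$-regularized quantile regression

### 3.1 The Equivalent Problem

Let $U$ be uniform on $[\tau-1,\tau]$ and independent of everything else. For $t\ge0$ put $\psi_t(v)=\tau-P(v<tU)$. Thus $\psi_0$ is the quantile score, and for $t>0$, $\psi_t(v)$ is $v/t$ truncated to $[\tau-1,\tau]$.

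Let $h\sim N(0,I_p)$ be independent of the data. Consider the following equations in $\theta$, $t\ge0$ and $\nu\ge0$. Expectations are over $(x,\epsilon)$ with $h$ held fixed.
$$\mathrm E\,\psi_t(\epsilon-y_\theta)=0,\qquad \mathrm E\{\psi_t(\epsilon-y_\theta)x\}+\nu h/\sqrt n\in\partial\Omega(\gamma), \tag{3}$$
$$\nu^2=\mathrm E\,\psi_t(\epsilon-y_\theta)^2, \tag{4}$$
$$t\nu=h'\gamma/\sqrt n. \tag{5}$$
In the original coordinates, (3) says that $(\beta_0,\beta)$ minimizes
$$\mathrm E\{\rho(Y-\beta_0-X'\beta-tU)-\rho(\epsilon)\}-\nu h'\Sigma^{1/2}\beta/\sqrt n+\lambda\|\beta\|_1 .$$
This is the population criterion, smoothed by a uniform kernel of width $t$ and tilted by a Gaussian vector. The scalar equations (4) and (5) set the width and the size of the tilt.

We call a measurable function $(\theta^\circ,t,\nu)$ of $h$ a *solution at scale $r_n$* if two conditions hold. First, $P(\|\theta^\circ\|+t\le Kr_n)\to1$ for some constant $K$. Second, (3)–(5) hold up to errors of Euclidean norm $o_P(r_n)$.

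### 3.2 Main Result

**Theorem 3.1.** *Suppose (1) and Assumptions 1–3 hold. Let $r_n\le1$ and $nr_n^2\to\infty$, and let $(\theta^\circ,t,\nu)$ be a solution at scale $r_n$. Then for every sequence of 1-Lipschitz functions $\phi_n:\mathbb R^{1+p}\to\mathbb R$,*
$$\phi_n(\widehat\theta)-\phi_n(\theta^\circ)=o_P(r_n).$$
*In particular, $\|\widehat\theta\|=\|\theta^\circ\|+o_P(r_n)$. The same holds when $\Omega$ is any finite convex penalty.*

Since $\widehat\theta$ and $\theta^\circ$ are independent, both $\phi_n(\widehat\theta)$ and $\phi_n(\theta^\circ)$ lie within $o_P(r_n)$ of one deterministic sequence. The next result shows that solutions exist in the usual settings.

**Proposition 3.2.** *Under (1) and Assumptions 1–3, a solution at scale $r_n$ exists in each of the following cases.*

*(i) (sparse case) $p\to\infty$, $\max_j\Sigma_{jj}\le1$, $\lambda=k_0\sqrt{\log p/n}$ with fixed $k_0\ge2$, and $r_n\to0$. Here either*

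- *$\|\beta^*\|_1\le R$ and $r_n^2=R\sqrt{\log p/n}$; or*
- *$\beta^*$ has support $S$ of size $s$, $r_n^2=s\log p/n$, and $v'\Sigma v\ge m_1\|v\|^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$, for a fixed $m_1>0$.*

*One may take $t=0$ and $\nu=\nu_0$.*

*(ii) (proportional case, no penalty) $\lambda=0$, $\limsup p/n<1$ and $r_n=1$.*

*(iii) (proportional case, with penalty) $\lambda=\lambda_0/\sqrt n$ for any fixed $\lambda_0>0$, and $r_n=1$. The quantities $p/n$ and $\|\beta^*\|$ and the eigenvalues of $\Sigma$ and $\Sigma^{-1}$ are bounded.*

**Remark 4.** In case (i) the smoothing disappears. The theorem is then a nonsmooth counterpart of the first-order expansions of Bellec and Kuchibhotla (2019). Cases (ii) and (iii) are where independence or an index structure was previously needed. Case (iii) allows $p>n$ and assumes no sparsity. There the theorem also describes $\|\widehat\beta-\beta^*\|$ and the averages $p^{-1}\sum_jg(\sqrt p\,\widehat\beta_j,\sqrt p\,\beta_j^*)$ for Lipschitz $g$.

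## 4 When does heteroscedasticity matter?

Without a penalty, (3)–(5) reduce to deterministic equations. Let $Z\sim N(0,1)$ be independent of $(x,\epsilon)$. For $\alpha\in\mathbb R$, $b\in\mathbb R^p$ and $\sigma,t\ge0$, put $\zeta=\epsilon-\alpha-x'b-\sigma Z$ and consider
$$\mathrm E\{\psi_t(\zeta)(1,x')'\}=0,\qquad P\{t(\tau-1)\le\zeta\le t\tau\}=\kappa,\qquad t^2\,\mathrm E\,\psi_t(\zeta)^2=\kappa\sigma^2. \tag{6}$$

**Theorem 4.1.** *Suppose (1) and Assumptions 1–3 hold, $\lambda=0$ and $p/n\to\kappa\in(0,1)$. There is a bounded deterministic sequence $(\alpha,b,\sigma,t)$ that satisfies (6) up to $o(1)$. For every such sequence and all 1-Lipschitz $\phi_n$,*
$$\phi_n(\widehat\theta)-\phi_n\big(\alpha,\ b+\sigma h/\sqrt p\big)=o_P(1).$$
*In particular, $\|\Sigma^{1/2}(\widehat\beta-\beta^*)\|^2=\|b\|^2+\sigma^2+o_P(1)$.*

The joint law of $(x,\epsilon)$ enters the equation for the bias $b$. The other two equations involve only the marginal law of $\epsilon-\alpha-x'b$. A similar split into a deterministic part and an independent Gaussian part occurs in the mixture models of Mai and Liao (2024).

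**Corollary 4.2.** *In Theorem 4.1 let $\tau=1/2$. Suppose that $\epsilon$ is symmetric about zero given $X$, and that its marginal law does not depend on $n$. Then $\|\Sigma^{1/2}(\widehat\beta-\beta^*)\|\to\sigma$ in probability, where $(\sigma,t)$ solves*
$$P(|\epsilon+\sigma Z|\le t/2)=\kappa,\qquad \mathrm E\min\{(\epsilon+\sigma Z)^2,\ t^2/4\}=\kappa\sigma^2 .$$

These are the equations of El Karoui et al. (2013) for independent errors. They remain exact under every pattern of symmetric heteroscedasticity allowed by Assumptions 1 and 2. In fixed dimension, by contrast, the risk depends on the pattern through the matrix $\mathrm E\{f(0\mid X)XX'\}$.

**Remark 5.** Without symmetry the slope bias can persist, for every $\tau$ and $\kappa$. Let $e$ be normal with variance one and $\tau$th quantile zero, independent of $x$. Put $\epsilon=e+e\,\mathrm I(e>0,\,x_1>0)$, where $x_1$ is the first coordinate. Model (1) holds exactly. At $b=0$,
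$$\mathrm E\{\psi_t(\zeta)x_1\}=(2\pi)^{-1/2}\,\mathrm E\big[\{\psi_t(2e-\alpha-\sigma Z)-\psi_t(e-\alpha-\sigma Z)\}\mathrm I(e>0)\big].$$
This is positive and continuous for $\sigma,t>0$. The last two equations of (6) and Assumption 2 keep $t$ and $\sigma$ away from zero. Hence $\liminf\|b\|>0$.

## 5 Exact minimax error under hard and soft sparsity

For fixed $0\le q\le1$, let $\mathbb B_q(R)=\{\beta:\sum_j|\beta_j|^q\le R\}$, with $0^0=0$. The cases $q=0$ and $q=1$ are the hard and soft sparsity classes of Wang (2019). Let $\mathcal P_n$ be the set of laws of $(X,Y)$ that satisfy (1) and Assumptions 1–3 with $\Sigma=I_p$ and $\beta^*\in\mathbb B_q(R)$. Define
$$\sigma_n=\frac{\nu_0}{m_0\sqrt n},\qquad L_n=\sqrt{2\log(p\sigma_n^q/R)},\qquad k_n=R(\sigma_nL_n)^{-q},\qquad r_n^2=R(\sigma_nL_n)^{2-q}.$$

**Theorem 5.1.** *Suppose $m_0b_0<\tau_0$, and that $M_0$ exceeds a constant depending only on $(\tau,m_0,b_0)$. Suppose $L_n\to\infty$, $k_n\to\infty$ and $r_n\to0$. Fix $\eta\in(0,1)$.*

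*(i) (upper bound) With $\lambda=(1+\sqrt{r_n})\nu_0L_n/\sqrt n$, $l_1$-QR satisfies*
$$\sup_{P\in\mathcal P_n}P\{\|\widehat\beta-\beta^*\|^2>(1+\eta)r_n^2\}\to0 .$$

*(ii) (lower bound) With the infimum taken over all estimators,*
$$\inf_{\tilde\beta}\sup_{P\in\mathcal P_n}P\{\|\tilde\beta-\beta^*\|^2>(1-\eta)r_n^2\}\to1 .$$

**Remark 6.** The value $r_n^2$ is the minimax risk of Donoho and Johnstone (1994) for the Gaussian sequence model with noise level $\sigma_n$. For $q=0$ and $R=s$ it equals
$$\frac{2\tau(1-\tau)}{m_0^2}\cdot\frac{s\log(p/s)}{n}.$$
Su and Candès (2016) obtained the corresponding constant for regression with independent normal errors. By Theorem 5.1, no reweighting, smoothing or nonconvex penalty can lower the worst-case error of $l_1$-QR to first order.

**Remark 7.** For $q=1$, $r_n^2$ is of order $Rn^{-1/2}\{\log(p/(R\sqrt n))\}^{1/2}$. The lower bound displayed in Theorem 4.1(ii) of Wang (2019) has this logarithm to the first power; the correct power is $1/2$.

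## 6 Concluding remarks

For Gaussian regressors, the error of $l_1$-QR can be computed exactly under nearly the same error conditions that give its rate. A scalar error carries only a bounded amount of information about the regressors, and this suffices to remove its influence from all but boundedly many directions.

The results are asymptotic and hold in probability. They describe the estimator on the scale of its total error, so they do not give the limit law of a single coefficient. Three problems remain open: the extension to non-Gaussian regressors with independent coordinates, the estimation of the bias in (6), and the exact minimax risk in the proportional regime.

## References

Asgari, K., Montanari, A., and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv preprint.

Bai, Y., Mei, S., Wang, H., and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *Advances in Neural Information Processing Systems*, 34.

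Bellec, P. C. and Kuchibhotla, A. K. (2019). First order expansion of convex regularized estimators. *Advances in Neural Information Processing Systems*, 32.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics*, 39:82–130.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99:277–303.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, 166:935–969.

El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 170:95–175.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110:14557–14562.

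Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 156–163. Springer.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 84–106. Springer.

Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. *Annals of Statistics*, 51:1799–1823.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46:33–50.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49:885–899.

Mai, X. and Liao, Z. (2024). The breakdown of Gaussian universality in classification of high-dimensional mixtures. arXiv preprint.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics*, 49:2313–2335.

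Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. *Conference on Learning Theory*.

Seddik, M. E. A., Louart, C., Couillet, R., and Tamaazousti, M. (2021). The unexpected deterministic and universal behavior of large softmax classifiers. *International Conference on Artificial Intelligence and Statistics*.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*, 44:1038–1068.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600.

Thrampoulidis, C., Abbasi, E., and Hassibi, B. (2015). Lasso with non-linear measurements is equivalent to one with linear measurements. *Advances in Neural Information Processing Systems*, 28.

Thrampoulidis, C., Abbasi, E., and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory*, 64:5592–5628.

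Thrampoulidis, C., Oymak, S., and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, L. (2019). $L_1$-regularized quantile regression with many regressors under lean assumptions. Working paper, University of Minnesota.

Wang, L. and He, X. (2024). Analysis of global and local optima of regularized quantile regression in high dimensions: A subgradient approach. *Econometric Theory*, 40:233–277.

Zahm, O., Cui, T., Law, K., Spantini, A., and Marzouk, Y. (2022). Certified dimension reduction in nonlinear Bayesian inverse problems. *Mathematics of Computation*, 91:1789–1835.

## A Proofs of the main theorems

Below, "w.h.p." means with probability tending to one, and $c,C$ are positive constants that do not depend on $n$. Write $F(\cdot\mid x)$ for the conditional distribution function of $\epsilon$, and
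$$\xi=\psi_0(\epsilon),\qquad w(\theta)=h'\gamma/\sqrt n,\qquad \omega(D)=\min(D^2,D),\qquad \|u\|_n^2=n^{-1}\textstyle\sum_iu_i^2 .$$
For $z=(\theta,t)$, put
$$V_z=y_\theta+tU,\qquad Q(z)=\mathrm E\{\rho(\epsilon-V_z)-\rho(\epsilon)\}.$$

We use two identities:
$$\rho(e-v)-\rho(e)=-\psi_0(e)v+(v\operatorname{sgn}e-|e|)_+\qquad(e\ne0), \tag{7}$$
$$\max_{\tau-1\le u\le\tau}(uv-tu^2/2)=\mathrm E\rho(v-tU)-t\nu_0^2/2 . \tag{8}$$
The maximum in (8) is attained at $\psi_t(v)$. For $t>0$, both sides of (8) vanish at $v=0$ and have derivative $\psi_t(v)$; the case $t=0$ is immediate. It follows that
$$\nabla_\theta Q=-\mathrm E\{\psi_t(\epsilon-y_\theta)(1,x')'\},\qquad \partial_tQ=\{\nu_0^2-\mathrm E\psi_t(\epsilon-y_\theta)^2\}/2 . \tag{9}$$
Since $\psi_0^2=\nu_0^2+(2\tau-1)\psi_0$, the first equation of (3) implies (4) when $t=0$ and $\nu=\nu_0$. Finally, Assumption 2 gives $P\{|\epsilon-y_\theta|\ge1/(4M_0)\}\ge1/2$, so
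$$\max(t,1)\{\mathrm E\psi_t(\epsilon-y_\theta)^2\}^{1/2}\ge c_1>0\qquad\text{for all }\theta,t. \tag{10}$$

**Gaussian min-max theorem** (Gordon (1988); Thrampoulidis et al. (2014), Theorem II.1 and inequality (21)). *Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. Let $\theta$ and $u$ range over compact sets, let $T$ be linear, and let $\Xi$ be continuous. Put*
$$\mathcal M=\min_\theta\max_u\{u'GT\theta+\Xi(\theta,u)\},\qquad \mathcal A=\min_\theta\max_u\{\|T\theta\|g'u+\|u\|h'T\theta+\Xi(\theta,u)\}.$$
*Then $P(\mathcal M<v)\le2P(\mathcal A\le v)$ for all $v$. If both sets are convex and $\Xi$ is convex-concave, then also $P(\mathcal M>v)\le2P(\mathcal A\ge v)$.*

The cited statement has $T$ equal to the identity. The general case follows by applying it to the vectors $(T\theta,\delta\theta)$ and letting $\delta\downarrow0$.

**Lemma A.1.** *Suppose $\|z^\circ\|\le K$ and $|\partial_\alpha Q(z^\circ)|\le m_0b_0/4$. There is $c>0$, depending only on $(K,m_0,b_0)$, such that for all $z$,*
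$$Q(z)-Q(z^\circ)-\nabla Q(z^\circ)'(z-z^\circ)\ge c\,\omega(\|z-z^\circ\|).$$

**Proof.** Write $V=V_z$, $V^\circ=V_{z^\circ}$ and $D=\|z-z^\circ\|>0$. The left side equals
$$\mathrm E\int_{V^\circ}^{V}\{F(v\mid x)-F(V^\circ\mid x)\}\,dv\ \ge\ \frac{m_0}2\,\mathrm E\big[\mathrm I(|V^\circ|\le b_0/2)\min(|V-V^\circ|,b_0/2)^2\big].$$

Let $d=m_0b_0/2$. We have $\partial_\alpha Q(z^\circ)=\mathrm EF(V^\circ\mid x)-\tau\ge d-2P(V^\circ<b_0/2)$. Hence $P(V^\circ<b_0/2)\ge d/4$, and similarly $P(V^\circ>-b_0/2)\ge d/4$.

Suppose $P(|V^\circ|\le b_0/2)<d/8$. Then each side of $[-b_0/2,b_0/2]$ has mass at least $d/8$. Since $\mathrm EV^{\circ2}\le2K^2$, the density of $V^\circ$ exceeds a positive constant at some point on each side. It is log-concave, so it exceeds that constant on the whole interval. In either case, $P(|V^\circ|\le b_0/2)\ge c_2>0$.

Next, $P(|V-V^\circ|\le\delta D)\le C\sqrt\delta$ for small $\delta$. Indeed, if the $\gamma$ or $t$ component of $z-z^\circ$ has norm at least $\sqrt\delta D$, then $V-V^\circ$ has density at most $1/(\sqrt\delta D)$. Otherwise the $\alpha$ component exceeds $D/2$ in absolute value, and Chebyshev's inequality applies.

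Choose $\delta$ with $C\sqrt\delta\le c_2/2$. This proves the claim for $D\le1$, and convexity extends it to $D>1$. $\square$

### Proof of Theorem 2.1

We first record a coupling. Let $L$ be a smooth positive density with respect to $N(0,I_d)$, with $L$ and $\nabla L$ bounded. Then there are vectors $Y$ with density $L$ and $Y^0\sim N(0,I_d)$ such that
$$\mathrm E\{v'(Y-Y^0)\}^2\le\mathrm E\{v'\nabla\log L(Y)\}^2\qquad\text{for all }v. \tag{11}$$
To see this, let $B$ be a standard Brownian motion and tilt its law by $L(B_1)$. The density process has differential $\mathrm E\{\nabla L(B_1)\mid\mathcal F_s\}'dB_s$. By Girsanov's theorem, $B_s-\int_0^sa_u\,du$ is a Brownian motion under the tilted law, where $a_s$ is the tilted conditional expectation of $\nabla\log L(B_1)$ given $\mathcal F_s$. Take $Y=B_1$ and $Y^0=B_1-\int_0^1a_s\,ds$. Jensen's inequality gives (11).

Now let $\varrho=\sqrt{1-\eta^2}$, and let $N\sim N(0,I_p)$ be independent of $(x,\epsilon)$. Put $x_A=\varrho x+\eta N$ and $x_B=\eta x-\varrho N$. These are independent standard normal vectors, and $x=\varrho x_A+\eta x_B$.

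Let $\ell_e$ be the density of $x$ given $\epsilon=e$ with respect to $N(0,I_p)$. Given $\epsilon=e$, the pair $(x_A,x_B)$ has relative density $\ell_e(\varrho x_A+\eta x_B)$ and divergence $k(e)$. Let $k_B(x_A,\epsilon)$ be the divergence from $N(0,I_p)$ of the law of $x_B$ given $(x_A,\epsilon)$. The chain rule gives $\mathrm E(k_B\mid\epsilon)\le k(\epsilon)$. By Talagrand's inequality, this conditional law can be coupled with $N(0,I_p)$ at mean squared distance at most $2k_B$. In particular, its mean has squared norm at most $2k_B$.

Given $\epsilon=e$, the vector $x_A$ has relative density $L_e(v)=\mathrm E\ell_e(\varrho v+\eta N)$. This function is smooth and positive, and it is bounded together with its gradient. Its score is
$$S=\nabla\log L_\epsilon(x_A)=(\varrho/\eta)\,\mathrm E(x_B\mid x_A,\epsilon).$$
Hence $\mathcal I=\mathrm E\{W(\epsilon)SS'\}$ has trace at most $2I_W/\eta^2$. Let $\mathcal V$ be spanned by the eigenvectors of $\mathcal I$ with eigenvalue above $\eta^2$. Its dimension is at most $2I_W/\eta^4$.

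Given $(\epsilon,\Pi x_A)$, the vector $\Pi^\perp x_A$ has relative score $\Pi^\perp S$. Apply (11) conditionally. This yields a standard normal vector $x_A^0$ in $\mathcal V^\perp$, independent of $(\epsilon,\Pi x_A)$, such that
$$\mathrm E\big[W(\epsilon)\{v'(\Pi^\perp x_A-x_A^0)\}^2\big]\le v'\Pi^\perp\mathcal I\,\Pi^\perp v .$$
Take $x_A^0$ conditionally independent of $x_B$ given $(x_A,\epsilon)$.

Next apply Talagrand's coupling to $x_B$ conditionally on $(\epsilon,x_A,x_A^0)$. Optimal couplings can be selected measurably (Villani (2009), Corollary 5.22). We obtain $x_B^0\sim N(0,I_p)$, independent of $(\epsilon,x_A,x_A^0)$, with $\mathrm E\{W(\epsilon)\|x_B-x_B^0\|^2\}\le2I_W$. Define
$$\tilde x=\varrho(\Pi x_A+x_A^0)+\eta x_B^0 .$$

Then $\tilde x\sim N(0,I_p)$ and (i) holds. The law of $\epsilon$ given $(\Pi x_A,x_A^0,x_B^0)$ equals its law given $\Pi x_A$. That law is a mixture of the laws given $x$, because $N$ is independent of $(x,\epsilon)$. This proves (ii). Finally,
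$$\Delta=\varrho(\Pi^\perp x_A-x_A^0)+\eta(x_B-x_B^0),$$
and the two coupling bounds give (iii). $\square$

### Proof of Theorem 3.1

Write $r=r_n$, $z^\circ=(\theta^\circ,t)$ and $\mathbb B=\{\theta:\|\theta\|\le(K+1)r\}$. Fix a small $\delta\in(0,1/4)$. The constants $c,C$ in this proof do not depend on $\delta$.

We have $\mathrm E|\psi_t(\epsilon-y_\theta)-\xi|\le2M_0(\|\theta\|+t)$. Together with (4) and (10), this gives, w.h.p.,
$$c\le\nu\le2,\qquad|\nu-\nu_0|\le Cr. \tag{12}$$
For $z=(\theta,t')$ with $t'\ge0$, define
$$H(z)=Q(z)+t'(\nu^2-\nu_0^2)/2-\nu w(\theta)+\Omega(\gamma),\qquad H^\circ=H(z^\circ).$$
By (3), (4) and (9), $H$ has a subgradient of norm $o_P(r)$ at $z^\circ$. Apply Lemma A.1 and the inequality $rD\le r^2+\omega(D)$. We get, w.h.p. and uniformly in $z$,
$$H(z)\ge H^\circ+c\,\omega(\|z-z^\circ\|)-o_P(r^2). \tag{13}$$

*Step 1: replacing the regressors.* Apply Theorem 2.1 independently to each observation, with
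$$W(e)=1+r^{-1}\mathrm I(|e|\le r/\delta^2),\qquad\eta=\delta^3 .$$
By (2), $I_W\le C\delta^{-2}$. Hence $\dim\mathcal V$ and $\mathrm E\|\Delta\|^2$ are bounded in $n$, and on $\mathbb B$,
$$\mathrm E\{W(\epsilon)(\Delta'\gamma)^2\}\le C\delta^4r^2. \tag{14}$$
By Theorem 2.1(ii), the pair $(\tilde x,\epsilon)$ also satisfies the quantile restriction and the density bounds. In particular $\mathrm E(\xi\Delta)=0$. So (7) gives
$$\mathrm E\{\rho(\delta\epsilon-\Delta'\gamma)-\rho(\delta\epsilon)\}\le\mathrm E(|\Delta'\gamma|-\delta|\epsilon|)_+ .$$

By Cauchy–Schwarz and (14), the event $|\epsilon|\le r/\delta^2$ contributes at most
$$(2M_0r/\delta^2)^{1/2}(C\delta^4r^3)^{1/2}\le C\delta r^2 .$$
On the complement, bound the integrand by the sum of $(|y|-\delta|\epsilon|/2)_+$ over $y=x'\gamma$ and $y=\tilde x'\gamma$. By the density bound, each of the two terms contributes at most
$$(2M_0/\delta)\,\mathrm E\{|y|-r/(2\delta)\}_+^2\le C\delta\,\mathrm Ey^4/r^2\le C\delta r^2 .$$
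Therefore
$$\sup_{\theta\in\mathbb B}\mathrm E\{\rho(\delta\epsilon-\Delta'\gamma)-\rho(\delta\epsilon)\}\le C\delta r^2. \tag{15}$$
The same bound holds w.h.p. for the sample average. Indeed, by symmetrization and contraction, its expected uniform deviation is at most $Cr(\mathrm E\|\Delta\|^2/n)^{1/2}=o(r^2)$.

The check loss is subadditive and positively homogeneous. For $a>0$ and all $v_1,v_2$, this gives
$$\rho((a+\delta)\epsilon-v_1)-\rho((a+\delta)\epsilon)\le\{\rho(a\epsilon-v_2)-\rho(a\epsilon)\}+\{\rho(\delta\epsilon-v_1+v_2)-\rho(\delta\epsilon)\}. \tag{16}$$
The estimator minimizes
$$\mathcal L(\theta)=n^{-1}\sum_i\{\rho(\epsilon_i-\alpha-x_i'\gamma)-\rho(\epsilon_i)\}+\Omega(\gamma).$$
Let $\tilde{\mathcal L}^a$ be the same criterion with $(\tilde x_i,a\epsilon_i)$ in place of $(x_i,\epsilon_i)$. By (16) and the sample version of (15), w.h.p.,
$$\tilde{\mathcal L}^{1+\delta}-C\delta r^2\le\mathcal L\le\tilde{\mathcal L}^{1-\delta}+C\delta r^2\qquad\text{on }\mathbb B. \tag{17}$$

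Define $Q^a$ and $\tilde Q^a$ like $Q$, using $(x,a\epsilon)$ and $(\tilde x,a\epsilon)$ respectively. For $a\in[1/2,2]$, (7) yields
$$|Q^a(z)-Q(z)|\le|a-1|\,\mathrm E\{|\epsilon|\mathrm I(|\epsilon|\le2|V_z|)\}\le C|a-1|\,\omega(\|z\|).$$
From now on $a=1\pm\delta$. By (15) and (16), $Q^{a+\delta}-C\delta r^2\le\tilde Q^a\le Q^{a-\delta}+C\delta r^2$. Hence
$$|\tilde Q^a(z)-Q(z)|\le C\delta\{r^2+\omega(\|z\|)\}\qquad(\theta\in\mathbb B,\ t'\ge0). \tag{18}$$

*Step 2: the auxiliary criterion.* Given all $(\epsilon_i,\Pi\tilde x_i)$, the vectors $\Pi^\perp\tilde x_i$ are independent and standard normal in $\mathcal V^\perp$. Write $\rho(v)=\max_{\tau-1\le u\le\tau}uv$. The Gaussian min-max theorem, applied conditionally, compares minima of $\tilde{\mathcal L}^a$ with minima of
$$A^a(\theta)=\max_{u\in[\tau-1,\tau]^n}\Big[n^{-1}\sum_i\{u_i(a\epsilon_i-\tilde y_i)-\rho(a\epsilon_i)\}-\|u\|_n\,w(\theta)\Big]+\Omega(\gamma).$$
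Here $\tilde y_i=\alpha+\tilde x_i'\Pi\gamma+\|\Pi^\perp\gamma\|g_i$, and the $g_i$ are independent standard normal variables. Strictly, the theorem gives $h'\Pi^\perp\gamma/\sqrt n$ in place of $w(\theta)$. The difference is at most $Cr\|\Pi h\|/\sqrt n=o_P(r^2)$ on $\mathbb B$ and may be ignored.

Let
$$Q_n^a(z)=n^{-1}\sum_i\mathrm E_U\{\rho(a\epsilon_i-\tilde y_i-t'U)-\rho(a\epsilon_i)\}.$$
Its mean is $\tilde Q^a(z)$. It depends on $z$ only through $(\alpha,\Pi\gamma,\|\Pi^\perp\gamma\|,t')$, which has bounded dimension and the same norm as $z$. For fixed $U$, each coordinate of the gradient in this parameter is a sample average of a fixed square-integrable variable times $\tau$ minus a half-space indicator. The maximal inequality for VC classes (van der Vaart and Wellner (1996), Theorem 2.14.1) bounds the expected uniform deviation of the gradient by $O(n^{-1/2})$. Integrating along rays gives
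$$\sup_{z\neq0}|Q_n^a(z)-\tilde Q^a(z)|/\|z\|=O_P(n^{-1/2})=o_P(r).$$
Combining this with (18), we have w.h.p.
$$|Q_n^a(z)-Q(z)|\le C\delta\{r^2+\omega(\|z-z^\circ\|)\}\qquad(\theta\in\mathbb B,\ t'\ge0). \tag{19}$$

*Step 3: a lower bound.* We show that, for small $\delta$, w.h.p.,
$$A^a(\theta)\ge H^\circ+c\|\theta-\theta^\circ\|^2-C\delta r^2\qquad\text{for all }\theta\in\mathbb B. \tag{20}$$

Suppose $w(\theta)\ge0$ and put $t'=w(\theta)/\nu$. Then $w(\theta)\|u\|_n\le t'(\|u\|_n^2+\nu^2)/2$. By (8),
$$A^a(\theta)\ge Q_n^a(\theta,t')+t'(\nu^2-\nu_0^2)/2-\nu w(\theta)+\Omega(\gamma).$$
Now (20) follows from (19) and (13).

Suppose $w(\theta)<0$, and put $J(\theta)=Q(\theta,0)+\Omega(\gamma)$. The choice $u_i=\psi_0(a\epsilon_i-\tilde y_i)$ has $\|u\|_n\ge\tau_0$. With (19), it gives
$$A^a(\theta)\ge J(\theta)+\tau_0|w(\theta)|-C\delta r^2 .$$
We bound $J$ in two ways. First, (12) and (13) give
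$$J(\theta)\ge H^\circ+c\|\theta-\theta^\circ\|^2-2|w(\theta)|-o_P(r^2).$$
Second, let $\theta_1$ be a deterministic minimizer of $J$ on $\mathbb B$. Then $w(\theta_1)=O_P(r/\sqrt n)=o_P(r^2)$, so (13) gives
$$J(\theta)\ge J(\theta_1)\ge H^\circ-o_P(r^2).$$
Averaging these two bounds with weights $\tau_0/2$ and $1-\tau_0/2$ proves (20).

*Step 4: an upper bound.* We show that w.h.p.
$$A^a(\theta^\circ)\le H^\circ+C\delta r^2. \tag{21}$$
Evaluate $\tilde y_i$ at $\theta^\circ$. Put $v_i=a\epsilon_i-\tilde y_i$, $u_i^\circ=\psi_t(v_i)$, $w_1=t\|u^\circ\|_n$ and $w^\circ=w(\theta^\circ)$. Let $\hat u$ attain the maximum in $A^a(\theta^\circ)$.

The optimality condition in (8) gives $\hat u_i(v_i-tu_i^\circ)\le u_i^\circ(v_i-tu_i^\circ)$. By Cauchy–Schwarz,
$$n^{-1}\sum_i\hat u_iv_i-w_1\|\hat u\|_n\le n^{-1}\sum_iu_i^\circ v_i-t\|u^\circ\|_n^2 .$$
Use (8) and the inequality $\nu w_1-t\|u^\circ\|_n^2/2\le t\nu^2/2$. We obtain
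$$A^a(\theta^\circ)\le H^\circ+\{Q_n^a(z^\circ)-Q(z^\circ)\}+|w_1-w^\circ|\cdot\big|\|\hat u\|_n-\nu\big|. \tag{22}$$
It remains to bound the two factors in the last term.

The map $(v,t)\mapsto t\psi_t(v)$ is positively homogeneous and 1-Lipschitz in each argument. Hence, for any $y$ and $\tilde y$,
$$|t\psi_t(a\epsilon-\tilde y)-t\psi_t(\epsilon-y)|\le C\delta(|\tilde y|+t)+|\tilde y-y| .$$
Apply the law of large numbers given $h$ to $\|u^\circ\|_n^2$. Then (14), (4) and (5) give $|w_1-w^\circ|\le C\delta r$ w.h.p.

Next put $d_i=|\hat u_i-\xi_i|\le1$, with average $\bar d$. We have $(\hat u_i-\xi_i)\epsilon_i=-d_i|\epsilon_i|$ and $\big|\|\hat u\|_n-\|\xi\|_n\big|\le2\bar d/\tau_0$. Since $\hat u$ does at least as well as $\xi$ in the maximum,
$$\sum_id_i\big(|\tilde y_i|+2|w^\circ|/\tau_0-a|\epsilon_i|\big)\ge0 .$$
As $|w^\circ|\le Cr$ w.h.p., it follows that
$$r\bar d\le n^{-1}\sum_i(Cr+|\tilde y_i|-a|\epsilon_i|)_+ .$$
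Given $h$, the right side has mean at most $Cr^2$ by the density bound. Its variance is at most $Cr^2/n=o(r^4)$. So $\bar d\le Cr$ w.h.p. Since $\|\xi\|_n=\nu_0+O_P(n^{-1/2})$, (12) gives $\big|\|\hat u\|_n-\nu\big|\le Cr$ w.h.p. Now (21) follows from (22) and (19).

*Step 5: conclusion.* Fix $\pi,\varepsilon\in(0,1)$, and let $m$ be a $\pi$-quantile of $\phi_n(\theta^\circ)$. Define the compact set
$$\mathbb S=\{\theta\in\mathbb B:\ \phi_n(\theta)\ge m+\varepsilon r\ \text{ or }\ \|\theta\|=(K+1)r\}.$$
If $\phi_n(\theta^\circ)\le m$ and $\|\theta^\circ\|\le Kr$, then $\theta^\circ$ is at distance at least $\varepsilon r$ from $\mathbb S$.

The minima $\min_{\mathbb S}A^{1+\delta}$ and $\min_{\mathbb B}A^{1-\delta}$ are $(Cr/\sqrt n)$-Lipschitz in $h$. By Gaussian concentration, w.h.p. each is within $\delta r^2$ of its average over $h$. The event $\phi_n(\theta^\circ)\le m$ has probability at least $\pi$. By Fubini's theorem, it contains a deterministic point $h_0$ with $\|\theta^\circ(h_0)\|\le Kr$ at which these concentration bounds, (20) and (21) all hold w.h.p. over the remaining variables.

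Let $v$ be the value of $H^\circ$ at $h_0$. Passing from $h_0$ to the averages, and from the averages to the random $h$, we find that w.h.p.
$$\min_{\mathbb B}A^{1-\delta}\le v+C\delta r^2,\qquad\min_{\mathbb S}A^{1+\delta}\ge v+c\varepsilon^2r^2-C\delta r^2 .$$
These thresholds are deterministic, and $\mathbb B$ is convex. The Gaussian min-max theorem transfers the first bound to $\tilde{\mathcal L}^{1-\delta}$ and the second to $\tilde{\mathcal L}^{1+\delta}$. For small enough $\delta$, (17) then gives $\min_{\mathbb S}\mathcal L>\min_{\mathbb B}\mathcal L$ w.h.p.

The function $\mathcal L$ is convex and $\mathbb S$ contains the boundary of $\mathbb B$. So w.h.p. every global minimizer lies in $\mathbb B\setminus\mathbb S$. Hence
$$P\{\phi_n(\widehat\theta)-\phi_n(\theta^\circ)\ge\varepsilon r\}\le P\{\phi_n(\theta^\circ)<m\}+o(1)\le\pi+o(1).$$
Let $\pi\downarrow0$, and repeat the argument with $-\phi_n$. $\square$

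### Proof of Proposition 3.2

*Case (i).* Let $\theta^\circ$ minimize $Q(\theta,0)-\nu_0w(\theta)+\Omega(\gamma)$ over $\|\theta\|\le Kr_n$, and put $d=\Sigma^{-1/2}\gamma^\circ$. W.h.p., $\nu_0\|\Sigma^{1/2}h\|_\infty/\sqrt n\le\lambda/2$. Compare $\theta^\circ$ with $0$ and apply Lemma A.1 at the origin. This gives
$$c\|\theta^\circ\|^2+\lambda\|d\|_1/2\le\lambda\big(\|d\|_1+\|\beta^*\|_1-\|\beta^*+d\|_1\big).$$
Under soft sparsity, the right side is at most $2\lambda R$. Under hard sparsity, it is at most $2\lambda\|d_S\|_1$. Then $d$ lies in the stated cone, and $\|d_S\|_1\le\sqrt{s/m_1}\,\|\theta^\circ\|$.

In both cases $\|\theta^\circ\|\le Cr_n$ and $|w(\theta^\circ)|\le C\lambda\|d\|_1\le Cr_n^2$, with $C$ independent of $K$. For $K>C$ the minimizer is interior. So $(\theta^\circ,0,\nu_0)$ is a solution at scale $r_n$.

*Cases (ii) and (iii).* In case (ii), w.h.p. $\|h\|/\sqrt n\le\kappa_0$ for some constant $\kappa_0<1$. In case (iii), for each $\delta>0$ there is $L$ such that w.h.p.
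$$w(\theta)\le\delta(1+\|\theta\|)+L\,\Omega(\gamma)\qquad\text{for all }\theta. \tag{23}$$
To see this, write $w(\theta)=(\Sigma^{1/2}h)'\beta/\sqrt n+O_P(n^{-1/2})$. Truncate the coordinates of $\Sigma^{1/2}h$ at a large constant. The truncated part contributes at most a multiple of $\|\beta\|_1/\sqrt n$. By Gaussian concentration, the norm of the remainder is w.h.p. at most a small multiple of $\sqrt n$.

For $\nu>0$ define
$$\Phi(\theta,\nu)=\min_{t\ge0}\{Q(\theta,t)+t(\nu^2-\nu_0^2)/2\}=\sup_{\mathrm Eu^2\le\nu^2}\mathrm E\{u(\epsilon-y_\theta)-\rho(\epsilon)\}.$$
Here $u$ ranges over functions of $(x,\epsilon)$ with values in $[\tau-1,\tau]$. The minimum is attained because $Q(\theta,t)/t\to\nu_0^2/2$ as $t\to\infty$. The inequality "$\ge$" follows from (8). By (9), equality is attained by $u=\psi_t(\epsilon-y_\theta)$ at a minimizing $t$. Thus $\Phi$ is convex in $\theta$ and concave in $\nu$.

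Let $(\theta^\circ,\nu)$ be a measurably chosen saddle point of
$$\Phi(\theta,\nu)-\nu w(\theta)+\Omega(\gamma)\qquad\text{on }\{\|\theta\|\le K_1\}\times[\nu_1,\nu_0].$$
The constants $K_1$ and $\nu_1$ are chosen below. Write $w^\circ=w(\theta^\circ)$.

*The bound on $\theta^\circ$.* For $\theta\neq0$ put $\bar y=y_\theta/\|\theta\|$, so that $\mathrm E\bar y^2=1$ and $\mathrm E\bar y^4\le3$. Fix $\delta>0$. Choose first $T'$ large, then any $\nu_2\le\tau_0/T'$, and then $T$ large. Use the test function
$$u=\xi\,\mathrm I(|\epsilon|>T)-(1-\delta)\nu_2\,\bar y\,\mathrm I(|\bar y|\le T',\ |\epsilon|\le T).$$
The laws of $\epsilon$ are tight by Assumption 2. So $u$ is feasible, and
$$\Phi(\theta,\nu_2)\ge(1-3\delta)\nu_2\|\theta\|-T\qquad\text{for all }\theta .$$
If $\nu_1\le\nu_2$, the saddle property gives
$$\Phi(\theta^\circ,\nu_2)-\nu_2w^\circ+\Omega(\gamma^\circ)\le\Omega(0)\le C .$$
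Take $\delta$ small, and in case (iii) take $\nu_2\le1/L$. We conclude that w.h.p. $\|\theta^\circ\|\le K_2$, where $K_2$ does not depend on $K_1$ or $\nu_1$. Fix $K_1>K_2$.

Let $t$ attain the minimum in $\Phi(\theta^\circ,\nu)$. The first-order conditions in $\theta$ give (3). The condition in $t$ gives (4) if $t>0$. If $t=0$, it gives $\nu^2\ge\mathrm E\psi_0^2=\nu_0^2$, so (4) holds again. By Lemma A.1 the minimizing $t$ is unique, so $\partial_\nu\Phi(\theta^\circ,\nu)=t\nu$. Therefore
$$t\nu\le w^\circ\ \text{ if }\nu<\nu_0,\qquad t\nu\ge w^\circ\ \text{ if }\nu>\nu_1 .$$

*The constraint $\nu\ge\nu_1$ is inactive.* Suppose $\nu=\nu_1$, with $\nu_1$ small. By (4) and (10), $t\ge c_1/\nu_1$ and $w^\circ\ge t\nu\ge c_1$.

In case (iii), the subgradient in (3) has norm at most $C\nu_1$. Comparing with $\beta=0$ gives $\Omega(\gamma^\circ)\le C\nu_1$. Apply (23) with a small $\delta$ and then take $\nu_1$ small. This gives $w^\circ<c_1$, a contradiction.

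In case (ii), put $\epsilon^T=\epsilon\,\mathrm I(|\epsilon|\le T)$ and $\gamma_T=\mathrm E(\epsilon^Tx)$. Given $\delta>0$, choose $T$ large and then $\nu_1$ so small that $\tau_0t\ge2T$. Then
$$t\nu\ge\big[\mathrm E\{(\epsilon^T-y_{\theta^\circ})^2\,\mathrm I(|\epsilon|\le T,\ |y_{\theta^\circ}|\le T)\}\big]^{1/2}\ge\|\gamma^\circ-\gamma_T\|-\delta .$$
The vector $\gamma_T$ is deterministic and bounded, so $h'\gamma_T/\sqrt n=o_P(1)$. Hence
$$w^\circ\le\kappa_0\|\gamma^\circ-\gamma_T\|+o_P(1)\le\kappa_0(w^\circ+\delta)+o_P(1).$$
For small $\delta$ this again contradicts $w^\circ\ge c_1$.

So $\nu>\nu_1$ w.h.p. If $\nu<\nu_0$, then (5) holds exactly and $t=w^\circ/\nu$ is bounded.

If $\nu=\nu_0$, then (3) and (4) force $\psi_t(\epsilon-y_{\theta^\circ})\in\{\tau-1,\tau\}$ almost surely. Then $t=0$ is also a minimizer, so $t=0$ and $w^\circ\le0$. Let $\theta_1$ be a deterministic minimizer of $Q(\cdot,0)+\Omega$ on the ball. Comparing $\theta^\circ$ with $\theta_1$ gives $w^\circ\ge w(\theta_1)=o_P(1)$. Thus (5) holds up to $o_P(1)$. $\square$

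### Proof of Theorem 4.1

We start with an expansion. Let $(\alpha,b,\sigma)$ be bounded and deterministic. Let $\theta=(\alpha+o_P(1),\,b+d)$ and $t$ be functions of $h$, with $t$ in a compact subset of $(0,\infty)$ w.h.p. Suppose
$$\|d\|=\sigma+o_P(1),\qquad v_n'd=o_P(1)\ \text{ for all deterministic unit vectors }v_n. \tag{24}$$
Put $\mu=t^{-1}P\{t(\tau-1)\le\zeta\le t\tau\}$. Then, for $j=1,2$,
$$\begin{aligned}
\mathrm E\psi_t(\epsilon-y_\theta)^j&=\mathrm E\psi_t(\zeta)^j+o_P(1),\\
\mathrm E\{\psi_t(\epsilon-y_\theta)x\}&=\mathrm E\{\psi_t(\zeta)x\}-\mu d+o_P(1).
\end{aligned} \tag{25}$$

To prove (25), apply Theorem 2.1 with $W=1$ and fixed $\eta$. Add $b$ to $\mathcal V$, which preserves property (i). Since $\psi_t$ is bounded and Lipschitz, replacing $x$ by $\tilde x$ changes each expectation in (25) by $O(\eta)$ in norm. It changes $\mu$ by an amount that vanishes with $\eta$, because $\zeta$ has density at most $M_0$. By (24), $\Pi d=o_P(1)$, so we may take $d\perp\mathcal V$. Then $\tilde x'd$ is $N(0,\|d\|^2)$ and independent of $(\epsilon,\Pi\tilde x)$. Gaussian integration by parts gives (25) for $\tilde x$. Finally let $\eta\downarrow0$.

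Now let a bounded sequence satisfy (6) up to $o(1)$. Then $t\ge\kappa/M_0-o(1)$. Take $d=\sigma h/\sqrt p$ and $\nu=\sqrt\kappa\,\sigma/t$. Since $\mu=\kappa/t+o(1)$, we have $\mu d=\nu h/\sqrt n+o_P(1)$. Also $h'(b+d)/\sqrt n=t\nu+o_P(1)$. By (25), $((\alpha,b+d),t,\nu)$ is a solution at scale 1, and Theorem 3.1 gives the stated conclusion.

It remains to show that such a sequence exists. Take the solution $(\theta^\circ,t,\nu)$ constructed in Proposition 3.2(ii), for which $\nu\ge\nu_1$. Equations (3) and (5) give, w.h.p.,
$$\nu\|h\|/\sqrt n\le M_0(\|\theta^\circ\|+t),$$
$$t\nu^2+o_P(1)=-\mathrm E\{\psi_t(\epsilon-y_{\theta^\circ})y_{\theta^\circ}\}\ge c\|\theta^\circ\|^2-Ct .$$
Hence $t\ge c$ w.h.p.

Redefine $\theta^\circ$ as zero where $\|\theta^\circ\|>K_2$. Put $(\alpha,b)=\mathrm E\theta^\circ$,$d=\gamma^\circ-b$ and $\sigma=\mathrm E\|d\|$, with expectations over $h$. Lipschitz functions of $\theta^\circ$ concentrate by Theorem 3.1. Since $\theta^\circ$ is bounded, they concentrate around their means. So $\alpha^\circ=\alpha+o_P(1)$ and (24) holds.

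Write $\Gamma(t)=\mathrm E\{\psi_t(\zeta)x\}$. By (3) and (25),
$$\Gamma(t)-\mu d+\nu h/\sqrt n=o_P(1).$$
The curve $\Gamma$ is deterministic, bounded and $M_0$-Lipschitz. A finite net in $t$ therefore shows that $\Gamma(t)'d$ and $\Gamma(t)'h/\sqrt n$ are $o_P(1)$. Taking the inner product of the last display with $\Gamma(t)$ gives $\Gamma(t)=o_P(1)$.

Thus $\mu d=\nu h/\sqrt n+o_P(1)$. Taking norms gives $\mu\sigma=\nu\sqrt\kappa+o_P(1)$, so $\mu$ and $\sigma$ are bounded away from zero. Then (5) gives $t\nu=\sqrt\kappa\,\sigma+o_P(1)$, and hence $t\mu=\kappa+o_P(1)$. With (3), (4) and (25), this proves (6) up to $o_P(1)$. Only $t$ is random, and a typical realization of it gives the required sequence. $\square$

### Proof of Corollary 4.2

For $\sigma>0$, the first equation of the corollary defines a continuous function $t(\sigma)\ge\kappa/M_0$. Consider the ratio
$$\sigma^{-2}\,\mathrm E\min\{(\epsilon+\sigma Z)^2,\ t(\sigma)^2/4\}.$$
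It tends to infinity as $\sigma\to0$. As $\sigma\to\infty$ it tends to $\mathrm E\min(Z^2,z^2)$, where $P(|Z|\le z)=\kappa$. This limit is less than $\mathrm E\{|Z|\min(|Z|,z)\}=\kappa$. Hence the two equations have a solution $(\sigma,t)$.

By conditional symmetry, $\mathrm E\{\psi_t(\epsilon-\sigma Z)\mid x\}=0$. So $(0,0,\sigma,t)$ solves (6), and Theorem 4.1 applies. $\square$

### Proof of Theorem 5.1

Write $r=r_n$, $L=L_n$ and $\delta_n=\sigma_nL$. Then $r^2=k_n\delta_n^2$ and $nr^2\to\infty$.

*(i) (upper bound)* It suffices to treat an arbitrary sequence of laws in $\mathcal P_n$. Let $\theta^\circ=(\alpha,\gamma)$ minimize $Q(\theta,0)-\nu_0w(\theta)+\Omega(\gamma)$ over $\|\theta\|\le2r$. On this ball,
$$\theta'\nabla_\theta Q(\theta,0)\ge m_0\,\mathrm E\{y_\theta^2\,\mathrm I(|y_\theta|\le b_0)\}\ge\{m_0-o(1)\}\|\theta\|^2 .$$
Put $e_j=\sigma_nh_j$ and $\bar\delta=(1+\sqrt r)\delta_n=\lambda/m_0$. The optimality condition gives
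$$\{1-o(1)\}\|\theta^\circ\|^2\le\sum_j(e_j-\bar\delta s_j)\gamma_j,$$
where $s_j$ is a subgradient of $|\cdot|$ at $\beta_j^*+\gamma_j$.

Let $J_1=\{j:|\gamma_j|\le|\beta_j^*|\}$ and let $J_2$ be its complement. On $J_2$ we have $s_j\gamma_j=|\gamma_j|$. Also,
$$\mathrm E\sum_j(|e_j|-\delta_n)_+^2\le p\sigma_n^2e^{-L^2/2}=r^2/L^{2-q}=o(r^2).$$
By Cauchy–Schwarz, therefore,
$$\{1-o(1)\}\|\theta^\circ\|^2+\sqrt r\,\delta_n\|\gamma_{J_2}\|_1\le D+o_P(r^2),\qquad D=\sum_{j\in J_1}(\bar\delta+|e_j|)|\gamma_j| . \tag{26}$$

The weighted arithmetic–geometric mean inequality gives $(2-q)uv\le u^{2-q}v^q+(1-q)v^2$ for $u,v\ge0$. Hence
$$(2-q)D\le\sum_j|\beta_j^*|^q(\bar\delta+|e_j|)^{2-q}+(1-q)\|\theta^\circ\|^2\le\{1+o_P(1)\}r^2+(1-q)\|\theta^\circ\|^2 .$$
The last step uses Markov's inequality and $\mathrm E\{(\bar\delta+|e_j|)^{2-q}-\delta_n^{2-q}\}=o(\delta_n^{2-q})$.

Substituting into (26) gives $\|\theta^\circ\|^2\le\{1+o_P(1)\}r^2$. So the minimizer is interior w.h.p. Moreover, by (26),
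$$(\nu_0/m_0)|w(\theta^\circ)|=|e'\gamma|\le D+\delta_n\|\gamma_{J_2}\|_1+o_P(r^2)=O_P(r^{3/2}).$$
Thus $(\theta^\circ,0,\nu_0)$ is a solution at scale $r$. Theorem 3.1 proves (i).

*(ii) (lower bound)* Fix a small $\varepsilon>0$. We first construct densities $p_y$, $y\in\mathbb R$, with $\tau$th quantile $y$ and small Fisher information at $y=0$.

Choose $m'>m_0$ and $b'>b_0$, close to these values, with $m'b'<\tau_0$. Let $g$ be a smooth positive density with the following properties: it equals $m'$ on $[-b',b']$, it has $\tau$th quantile zero and exponential tails, and the first three derivatives of $\log g$ are bounded. Its supremum and first absolute moment can be bounded in terms of $(\tau,m_0,b_0)$. Let $\chi$ be a bounded smooth function with bounded derivatives and $\int\chi g=0$, close to $\psi_0$ in $L_2(g)$.

For small $|d|$, let $\Lambda(d)$ be the $\tau$th quantile of the density $g_d=g(1+d\chi)$. The function $\Lambda$ is smooth, $\Lambda(0)=0$, and $\Lambda'(0)=-\int_{-\infty}^0\chi g/m'$ is close to $\nu_0^2/m'$. Let $d(y)$ be smooth, compactly supported, uniformly small, and equal to $\Lambda^{-1}(y)$ near zero. Define
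$$p_y(v)=g_{d(y)}\{v-y+\Lambda(d(y))\}.$$
This density has $\tau$th quantile $y$. The model in which $Y$ given $X$ has density $p_{X'\beta}$ satisfies Assumptions 1 and 2. The first three $y$-derivatives of $\log p_y$ are bounded. The Fisher information at zero is
$$i_0=\frac{\int\chi^2g}{\Lambda'(0)^2}\le(1+\varepsilon)\frac{m_0^2}{\nu_0^2}$$
if $m'$ and $\chi$ are close enough to $m_0$ and $\psi_0$. By Taylor expansion, the Kullback–Leibler divergence between $p_y$ and $p_{y'}$ is always at most $C(y-y')^2$. It equals $\{i_0/2+o(1)\}(y-y')^2$ as $y,y'\to0$.

Let $k=\lfloor k_n\rfloor$. Form $k$ disjoint blocks of coordinates, each of size $M=\lfloor p/k\rfloor\ge e^{L^2/2}/2$. Independently in each block, set one uniformly chosen coefficient to $\delta'=(1-\varepsilon)\delta_n$. Set all other coefficients to zero. Then $\beta^*\in\mathbb B_q(R)$ and $\|\beta^*\|\le r\to0$.

Fix one block and condition on the coefficients outside it. Let $P_j$ be the law of the sample when $j$ is the active index of the block, and let $P_0$ be the law when the whole block is zero. Under $P_j$, the log likelihood ratio against $P_0$ has mean
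$$\{1+o(1)\}\,n\,i_0\,\delta'^2/2\le(1-\varepsilon)L^2/2$$
and variance at most $CL^2$. By Chebyshev's inequality, it exceeds $(1-\varepsilon/2)L^2/2$ with probability $o(1)$. Hence, for fixed $N$, any data-dependent list $\mathcal J$ of at most $N$ indices in the block satisfies
$$M^{-1}\sum_jP_j(j\in\mathcal J)\le o(1)+NM^{-1}e^{(1-\varepsilon/2)L^2/2}=o(1). \tag{27}$$
This bound is uniform in the list and in the conditioning.

Given an estimator $\tilde\beta$, select the indices with $\tilde\beta_j>\varepsilon\delta'$. In each block, let $\mathcal J$ consist of the selected indices if there are at most $N=8/\varepsilon^3$ of them, and let it be empty otherwise. Consider the event
$$\|\tilde\beta-\beta^*\|^2\le(1-\varepsilon)^3k\delta'^2 .$$
On this event, at least $\varepsilon k$ active indices are selected, and at most $4k/\varepsilon^2$ indices are selected in total. So at most $\varepsilon k/2$ blocks have more than $N$ selected indices, and at least $\varepsilon k/2$ lists contain their active index. By (27) and Markov's inequality, the event has probability $o(1)$ under the prior, uniformly in $\tilde\beta$.

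Since $(1-\varepsilon)^3k\delta'^2=\{(1-\varepsilon)^5+o(1)\}r^2$ and $\varepsilon$ is arbitrary, (ii) follows. $\square$
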